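# Expectile Matching Is Minimax Optimal for Counterfactual Fairness When the Causal Context Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is counterfactually fair if changing a person's protected class would not change their prediction. Anthis and Veitch tie this property to demographic parity under measurement error, to equalized odds under selection on label, and to calibration under selection on predictors. To use that correspondence, one must know which bias is present. We ask what can be guaranteed without this knowledge. First, we show that matching people across groups by *expectiles* of observed risk is exactly counterfactually fair under every combination of the first two biases. It also recovers the optimal ranking for the unbiased population. Second, we add selection on predictors of strength Γ. Unfair decisions are then confined to a band of width log Γ in true log-odds, and no learner can guarantee a narrower band. Third, we give a single group fairness metric that captures exactly what the data say about counterfactual fairness under the first two biases. A weighted form of demographic parity extends the audit to any number of classes, although fair learning can be impossible with three.

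## 1 Introduction

Risk scores in criminal justice, medicine and lending are trained on records that treat groups differently. An offense may be recorded more often in one group. A patient's chance of entering a database may depend on both group and illness. The usual remedy is to equalize a group fairness metric, but the main metrics are incompatible [3], so one of them has to be chosen.

Anthis and Veitch [1] propose that the cause of the bias should make this choice. Taking counterfactual fairness [2] as the goal, they associate one metric with each of three causal contexts. A practitioner, however, rarely knows which context produced the data, and several may act at once. The part of the input that is unaffected by the protected class is usually unknown as well. *How much of the causal context does one need to know?*

We show that there is no need to tell measurement error from selection on label. Demographic parity is commonly achieved by giving the same score to people at the same quantile of their own group's risk distribution. Replacing quantiles by expectiles gives a score that satisfies demographic parity under measurement error and equalized odds under selection on label. When the two biases are combined, it may satisfy neither metric, but it remains counterfactually fair. Selection on predictors has a price, which we compute exactly.

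We make three main contributions:

1. We show that the expectile score is counterfactually fair and ranks optimally under unknown measurement error and selection on label (Theorem 1). Expectiles are the only continuous cutoffs that are fair in this way and stable under pooling (Theorem 2). The score can be estimated without estimating any bias parameter (Theorem 7).
2. We determine the minimax unfairness when all three biases act together, and show that expectile matching attains it (Theorem 3). Exact fairness can be guaranteed against a set of biases if and only if the set omits one of the two kinds of selection (Corollary 3.1).
3. We characterize the predictors that are possibly fair and those that are certainly fair, without assuming faithfulness (Theorem 4). We then treat multiclass labels (Theorems 5 and 6).

As a running example, take recidivism prediction. Race may affect whether a new offense is recorded, and race and the record may together affect whether a file is kept. Fix any τ ∈ (0,1) and flag the defendants above the τ-expectile of observed risk in their own group. This applies one standard of true risk to everyone, whatever the recording and retention rates, provided records are positively associated with offenses in each group.

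## 2 Related work

The correspondence in [1] builds on Veitch et al. [4]. Its robust prediction theorem optimizes over a given class of fair predictors. That theorem excludes measurement error, and under selection on label it requires an unchanged label distribution. The fair predictor constructed in [1] evaluates each group's regression function at the other group's inputs, so the data determine it only where the groups overlap. We need none of these conditions, but in general we recover a ranking and not probabilities.

Fawkes et al. [5] show how selection breaks the link between counterfactual fairness and demographic parity. Rosenblatt and Witter [6] construct a causal model in which a given parity-satisfying predictor is fair. Fawkes and Evans [7] and Silva [8] show that other compatible models can make it unfair. Theorem 4 uses both kinds of construction. Recent work obtains counterfactually fair regression by optimal transport between groups [9]. In one dimension this matches quantiles, which selection on label distorts.

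The closest results on combined biases are those of Blum and Stangl [10] and Sharma and Deshpande [11]. Their main recovery theorems show that equal opportunity restores the optimal classifier under selection on label and one-sided label errors. They need an unbiased group, inequalities on the bias parameters, and a margin, abstention or robustness condition. Sharma and Deshpande also observe that these biases transform the regression function by a linear fractional map. Our starting point is that selection reweights the inputs by exactly the denominator of this map. Theorem 1 covers the model of [10] for all its bias parameters, and allows two-sided errors, bias in both groups and any risk distribution. Unlike [11], it assumes that true risk has the same distribution in both groups, as the graphs of [1] imply.

Menon et al. [12] show that balanced error can be optimized on corrupted labels without knowing the corruption. This gives the single cutoff τ = 1/2 in Theorem 1. For other cutoffs, [12, 13] estimate the corruption from extreme values of the risk. Such estimates are unstable, because a set of arbitrarily small probability can determine them. The expectile score uses only averages.

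Expectiles are due to Newey and Powell [14]. Theorem 2 adapts the use of convex level sets and two-point laws from the theory of risk measures [15, 16]. Theorem 5 draws on determinant losses for label noise [17], volume sampling [18] and Lewis's change of density [19]. The parameter Γ is in the style of Rosenbaum [20].

## 3 Preliminaries and examples

Let $Q$ be the unbiased target population. The protected class $A\in\{0,1\}$ is independent of a background variable $U$. The potential inputs $X(0),X(1)$ and the true label $\tilde Y\in\{0,1\}$ are functions of $U$. The observed input is $X=X(A)$, and it includes $A$ as a coordinate. We write $Q_a$ for the law of $X(a)$. All spaces are standard Borel, and an unmarked $\mathbb E$ refers to $Q$.

**Definition 1** (Counterfactual fairness). A predictor $f$ is counterfactually fair if $f(X(0))=f(X(1))$ almost surely.

Let $Z$ be a component of the input that $A$ does not affect, written $X_A^\perp$ in [1]. That is, $Z=\zeta(X(0))=\zeta(X(1))$ for some unknown function $\zeta$. The *true risk* is $r(x)=Q(\tilde Y=1\mid X=x)$.

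**Definition 2** (Purely spurious). The model is purely spurious if $\tilde Y\perp X\mid Z,A$.

We assume this except in Corollary 3.2. It gives $r(X(0))=r(X(1))=:R$, and we assume that $R$ is not constant. The *range* of $R$ is the smallest closed interval containing it almost surely.

**Definition 3** (Bias model). The recorded label $Y$ and the selection indicator $S$ satisfy
$$Q(S=1,\,Y=y\mid U,\,A=a)=s_a(Z)\,B_a(y,\tilde Y),$$
where $s_a>0$ and $B_a$ is a nonnegative $2\times2$ matrix with $\det B_a>0$. The model has *strength at most* $\Gamma$ if $\kappa s_0\le s_1\le\Gamma\kappa s_0$ for some constant $\kappa>0$. It is *label-only* if $s_0$ and $s_1$ are constant.

The determinant condition says that recorded and true labels are positively associated. The contexts of [1] are special cases:

| Context | $B_a$ | $s_a$ |
|---|---|---|
| Measurement error | equal column sums | constant |
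| Selection on label | diagonal | constant |
| Selection on predictors | multiple of the identity | arbitrary |

Label-only models combine the first two rows, with selection on the true label, the recorded label or both.

The training distribution $P$ is the law of $(X,Y)$ given $S=1$. We write $P_a$ for its restriction to group $a$, normalized to a probability, and $\eta(x)=P(Y=1\mid X=x)$ for the *observed risk*. A *learner* maps $P$ to a predictor. It is not told $\zeta$, $s_a$ or $B_a$.

**Definition 4** (Expectile score). For an input $x$ in group $a$, let
$$e(x)=\frac{\mathbb E_{X'\sim P_a}\,(\eta(x)-\eta(X'))_+}{\mathbb E_{X'\sim P_a}\,|\eta(x)-\eta(X')|}.$$
For $\tau\in(0,1)$, the *expectile classifier* is $f_\tau(x)=\mathbf 1\{e(x)>\tau\}$.

The $\tau$-expectile of a random variable $V$ is the unique $t$ with $\tau\,\mathbb E(V-t)_+=(1-\tau)\,\mathbb E(t-V)_+$. Thus $f_\tau$ thresholds observed risk at its $\tau$-expectile within each group.

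## 4 Robust prediction in an unknown context

A quantile rank counts the people below a given person. The expectile score weights each of them by how far below they are. Selection on label changes both the counts and the distances, and the two changes cancel.

**Theorem 1.** *In every label-only model,*
$$e(X(0))=e(X(1))=H(R),\qquad H(t)=\frac{\mathbb E(t-R)_+}{\mathbb E|t-R|},$$
*and $H$ is strictly increasing on the range of $R$. Consequently:*

1. *The score $e$ is counterfactually fair.*
2. *For each $t$ in the interior of that range, $f_{H(t)}$ minimizes target risk among all classifiers when false positives cost $t$ and false negatives cost $1-t$.*
3. *The score satisfies demographic parity if and only if the column-sum vectors of $B_0$ and $B_1$ are proportional. It satisfies equalized odds if and only if each row of $B_1$ is proportional to the same row of $B_0$.*

By part 3, the score satisfies the metric that [1] prescribes for measurement error or for selection on label, without being told which holds. If one group is known to be unbiased, then $H$ can be computed from that group. In that case $H^{-1}(e(X))$ is the true risk in both groups.

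We next ask whether other cutoffs would work. A *cutoff rule* $T$ assigns to each nondegenerate law $\mu$ on $[0,1]$ a point in the interior of its range. It classifies group $a$ by $\mathbf 1\{\eta(x)>T(\mu_a)\}$, where $\mu_a$ is the law of $\eta(X)$ under $P_a$. The rule is *stable under pooling* if, whenever two laws have the same cutoff, their mixtures have that cutoff too.

**Theorem 2.** *Let $T$ be weakly continuous and stable under pooling. Its classifier is counterfactually fair in every label-only model if and only if $T$ is the $\tau$-expectile for some $\tau\in(0,1)$.*

With selection on predictors, we need to measure unfairness in a way that does not reward constant classifiers.

**Definition 5** (Flip width). A classifier $f$ is *responsive* if there are events $\{R\le t\}$ and $\{R\ge t'\}$ of positive probability on which $f(X(a))$ almost surely equals 0 and 1, respectively, for both $a$. Its *flip width* $W(f)$ is the infimum of the lengths of intervals $I$ such that, almost surely,
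$$\operatorname{logit}R\notin I\ \Longrightarrow\ f(X(0))=f(X(1)).$$
If $f$ is not responsive, set $W(f)=\infty$.

The flip width measures a double standard. It is the width of the band of true log-odds in which the protected class can change the decision.

**Theorem 3.** *For every $1\le\Gamma<\infty$,*
$$\inf_{\text{learners}}\ \ \sup_{\text{models of strength}\,\le\,\Gamma}\ W=\log\Gamma .$$
*Every expectile classifier attains this value, simultaneously for all $\Gamma$. The lower bound also holds for the expected flip width of randomized learners that know $\Gamma$.*

The value does not depend on the severity of measurement error or of selection on label. For biases of unrestricted strength, we obtain a complete list of the cases in which exact fairness can be guaranteed.

**Corollary 3.1.** *Fix a subset of the three biases. Some learner returns a responsive, counterfactually fair classifier in every model built from those biases if and only if the subset does not contain both kinds of selection. If it contains both, the worst-case flip width is infinite, even when only one bias is present at a time.*

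The upper bound also survives violations of pure spuriousness, a restriction that [1] leaves to future work.

**Corollary 3.2.** *Drop Definition 2. Suppose instead that the risks $R_a=r(X(a))$ are nonconstant, and that the odds of $R_0$ and $R_1$ are almost surely within a factor $\exp(\delta)$ of each other. In a model of strength at most $\Gamma$, we have $f_\tau(X(a))=\mathbf 1\{R_a>t_a\}$, where*
$$|\operatorname{logit}t_1-\operatorname{logit}t_0|\le\log\Gamma+\delta .$$

## 5 Group fairness in an unknown context

We now turn to auditing a given predictor. By Theorem 1, a fair predictor can violate both demographic parity and equalized odds. Say that $f$ satisfies *expectile parity* if $f(X)\perp A\mid e(X)$ under $P$.

**Theorem 4.** *Let $P$ come from a label-only model, and let $f$ be any predictor.*

1. *The predictor $f$ is counterfactually fair in some label-only model with training distribution $P$ if and only if it satisfies expectile parity.*
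2. *It is counterfactually fair in all such models if and only if $f(X)$ is almost surely a function of $e(X)$.*

Expectile parity is therefore the strongest observable requirement that never rejects a fair predictor.

There is also an audit that reports one number and applies to $K\ge2$ classes. For Theorems 5 and 6, let $R$ and $\eta(x)$ be the vectors of true and observed class probabilities. Assume that $R$ is not confined to a proper linear subspace, and let $B_a$ be any invertible nonnegative $K\times K$ matrix. For $x$ in group $a$, define
$$\rho(x)=\mathbb E_{P_a}\big|\det\big(\eta(x),\eta(X_2),\dots,\eta(X_K)\big)\big|,$$
where $X_2,\dots,X_K$ are independent. Let $P_a^*$ be the input distribution proportional to $\rho\,dP_a$. For $K=2$, the weight $\rho(x)$ is the denominator in Definition 4.

**Theorem 5.** *In every label-only model, there is one function $w\ge1/K$ such that $dP_a^*=w(R)\,dQ_a$ for both groups. Hence, for bounded $f$,*
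$$\Delta(f):=\mathbb E_{P_1^*}f-\mathbb E_{P_0^*}f=\mathbb E\big[w(R)\,\{f(X(1))-f(X(0))\}\big].$$

1. *Counterfactual fairness implies $\Delta(f)=0$.*
2. *If $f(X(1))-f(X(0))$ does not take both signs, then $\mathbb E|f(X(1))-f(X(0))|\le K|\Delta(f)|$.*
3. *No reweighting computed from $P$ can guarantee $Q_a\le C\,P_a^*$ with a constant $C<K$.*

For $K=2$, part 2 applies to every classifier that thresholds $\eta$ at group-specific cutoffs. The share of the *target* population whose decision depends on the protected class is then at most twice an observable gap.

The audit works for every $K$, but the learning guarantee of Theorem 1 is special to binary labels.

**Theorem 6.** *Let $K\ge3$, and consider label-only models.*

1. *Suppose the identity is the only invertible linear map that preserves the law of $\eta(X)/\rho(X)$ under $P_0^*$. Then a counterfactually fair predictor that is an injective function of $R$ can be computed from $P$.*
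2. *There is a training distribution, generated by arbitrarily small measurement error alone, for which only constant predictors are counterfactually fair in all compatible measurement error models.*

## 6 Estimation and a worked example

We return to binary labels. Let $\hat\eta$ be any fixed estimate of $\eta$. Define $\hat e$ as in Definition 4, using $\hat\eta$ and averaging over $n$ fresh unlabeled inputs from $P_a$, with $0/0=1/2$. Put
$$\varepsilon_a=\mathbb E_{P_a}|\hat\eta(X)-\eta(X)|,\qquad G_a=\mathbb E_{P_a}|\eta(X)-\eta(X')|,$$
where $X'$ is an independent copy of $X$.

**Theorem 7.** *In every label-only model,*
$$\mathbb E\,|\hat e(X(a))-H(R)|\le\frac{4\varepsilon_a+2/\sqrt n}{G_a},$$
*where the expectation is over the sample and an independent individual from the target population.*

Adding the bounds for the two groups controls $\mathbb E|\hat e(X(1))-\hat e(X(0))|$. The right side involves only the training distribution, although the error is measured in the target. No margin or smoothness condition is needed.

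For an exact example, let $R$ be uniform on $[0,1]$, and let group 0 be unbiased. In group 1, flip each label with probability $1/4$, then keep all recorded positives and one third of recorded negatives. In that group, $\eta=(3+6R)/(6+4R)$. The density of $R$ at $t$ is proportional to $6+4t$ overall, to $3+6t$ among recorded positives, and to $3-2t$ among recorded negatives.

Flag group 0 when $R>2/3$, which corresponds to $\tau=4/5$. Each way of matching the groups then determines a true-risk cutoff $t$ for group 1.

| Quantity matched | Equation | Cutoff $t$ | Decisions that depend on $A$ |
|---|---|---|---|
| Flag rate | $t^2+3t=8/3$ | 0.717 | 5.1% |
| True positive rate | $t^2+t=8/9$ | 0.567 | 9.9% |
| False positive rate | $3t-t^2=16/9$ | 0.813 | 14.6% |
| Calibrated risk | $(3+6t)/(6+4t)=2/3$ | 0.300 | 36.7% |
| Expectile | $t^2=4(1-t)^2$ | 2/3 | **0** |

## 7 Discussion

Causal context determines which familiar metric a fair predictor will satisfy, but much less knowledge is needed to build that predictor. For binary labels, one score handles measurement error and selection on label together. The essential ambiguity is between the two kinds of selection, and its worst-case cost is exactly $\log\Gamma$.

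There are several limitations. As in [1], the protected class is exogenous and does not affect the true label. We also assume that label errors depend only on the true label and the group. The score uses the protected class, and the training data alone do not determine which $\tau$ corresponds to a given ratio of error costs. Finally, the lower bounds concern learners that know nothing about $\zeta$. Knowing that $Z$ can be read from features on which the groups overlap can permit better guarantees.

## A Proofs

Let $v(t)=(1-t,t)^\top$, with coordinates indexed by 0 and 1. For a nonnegative matrix $B$ with positive determinant, put
$$c_B(t)=\mathbf 1^\top Bv(t)>0,\qquad m_B(t)=(Bv(t))_1/c_B(t).$$
Then $Bv(t)=c_B(t)\,v(m_B(t))$. Since $\det(v(u),v(t))=t-u$, taking determinants gives
$$c_B(t)\,c_B(u)\,\{m_B(t)-m_B(u)\}=(t-u)\det B.\tag{A.1}$$
We abbreviate $c_{B_a},m_{B_a}$ to $c_a,m_a$. For fixed $\tau$, let $\psi(d)=\tau d_+-(1-\tau)(-d)_+$. This function is strictly increasing and positively homogeneous.

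**Lemma 1.** *Let $R_a=r(X(a))$ be nonconstant. With or without Definition 2,*
$$e(X(a))=H_a(R_a),\qquad H_a(t)=\frac{\mathbb E[s_a(Z)(t-R_a)_+]}{\mathbb E[s_a(Z)|t-R_a|]}.$$
*The function $H_a$ increases strictly and continuously from 0 to 1 on the range of $R_a$. Thus $f_\tau(X(a))=\mathbf 1\{R_a>t_a\}$, where $t_a$ lies in the interior of that range and is the root of the strictly decreasing function*
$$F_a(t)=\mathbb E[s_a(Z)\,\psi(R_a-t)].$$

*Proof.* By Definition 3, $P_a(dx,y)$ is proportional to $s_a(\zeta(x))\,(B_av(r(x)))_y\,Q_a(dx)$. So in group $a$,
$$\eta(x)=m_a(r(x)),\qquad \frac{dP_a}{dQ_a}(x)=\frac{s_a(\zeta(x))\,c_a(r(x))}{N_a},\tag{A.2}$$
where $N_a$ is a normalizing constant. Combining (A.1) and (A.2),
$$\{\eta(x)-\eta(x')\}\,P_a(dx')=\frac{\det B_a}{N_a\,c_a(r(x))}\,\{r(x)-r(x')\}\,s_a(\zeta(x'))\,Q_a(dx').$$
The leading factor is positive and does not involve $x'$, so it cancels in Definition 4. This gives the formula for $e$.

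On the range of $R_a$, the continuous function $\mathbb E[s_a(Z)(t-R_a)_+]$ increases strictly from zero, and $\mathbb E[s_a(Z)(R_a-t)_+]$ decreases strictly to zero. The claims about $H_a$ follow. Finally, $H_a(t)=\tau$ rearranges to $F_a(t)=0$. ∎

### Proof of Theorem 1

Here $s_a$ is constant and $R_a=R$, so Lemma 1 gives $H_0=H_1=H$. This proves the formula and part 1.

For part 2, $f_{H(t)}(X)=\mathbf 1\{R>t\}$. Given $X$, predicting 1 costs $t(1-R)$ in expectation and predicting 0 costs $(1-t)R$. The classifier therefore makes a cheapest choice at every input.

For part 3, recall that $e$ is an injective function of $R$. Relative to its target law, $R$ has density proportional to $\mathbf 1^\top B_av(R)$ under $P_a$, and to $(B_av(R))_y$ under $P_a(\cdot\mid Y=y)$. Since $R$ is nonconstant, $v(R)$ is not confined to a line through the origin. Two such densities therefore agree exactly when their coefficient vectors are proportional. ∎

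### Proof of Theorem 2

The $\tau$-expectile of $\mu$ is the root of $\int\psi(u-t)\,d\mu(u)$. This expression is linear and weakly continuous in $\mu$, and strictly decreasing in $t$. Expectiles are therefore continuous and stable under pooling. They are fair by Theorem 1.

Conversely, suppose $T$ is always fair. Write $B\mu$ for the image under $m_B$ of the law proportional to $c_B\,d\mu$. Take $R\sim\mu$ with support $[0,1]$, and let $X(a)=(a,R)$, $B_0=I$ and $B_1=B$. The two cutoffs in true risk are $T(\mu)$ and $m_B^{-1}(T(B\mu))$. They must coincide, since otherwise the interval between them would have positive probability. Hence
$$T(B\mu)=m_B(T(\mu)).\tag{A.3}$$
By continuity, (A.3) holds for all nondegenerate $\mu$. The same argument shows that expectiles satisfy it.

Let $\mu^\circ$ be uniform on $\{0,1\}$ and put $\tau=T(\mu^\circ)$. The $\tau$-expectile of $\mu^\circ$ is also $\tau$. A law with masses $p,1-p$ at $u<u'$ equals $B\mu^\circ$ for the matrix with columns $p\,v(u)$ and $(1-p)\,v(u')$. By (A.3), $T$ is the $\tau$-expectile on all two-point laws.

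Now let $\mu$ be finitely supported, with $\tau$-expectile $t$ and no atom at $t$. Call a measure *balanced* if it integrates $\psi(u-t)$ to zero. Choose an atom on each side of $t$, and subtract the largest possible multiple of the balanced two-point law on those atoms. The remainder is balanced and has fewer atoms. Repeating this expresses $\mu$ as a finite mixture of two-point laws with expectile $t$. Pooling gives $T(\mu)=t$.

Such laws $\mu$ are weakly dense. Indeed, if the expectile of a finitely supported law is an atom, a small increase in the mass of the largest atom moves the expectile off the support. Continuity completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* By Lemma 1, $f_\tau$ is responsive, and its decision depends on $A$ only when $R$ lies between $t_0$ and $t_1$. Put $t=t_0$, and define $t'$ by $\operatorname{logit}t'=\operatorname{logit}t+\log\Gamma$. For $u\in[0,1]$,
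$$(u-t')_+\le\frac{1-t'}{1-t}\,(u-t)_+,\qquad (t'-u)_+\ge\frac{t'}{t}\,(t-u)_+ .$$
These hold because $(1-\frac{1-u}{1-t})_+$ is nonincreasing in $t$ and $(1-\frac ut)_+$ is nondecreasing in $t$.

Since $F_0(t)=0$, we can write
$$C=\tau\,\mathbb E[s_0(Z)(R-t)_+]=(1-\tau)\,\mathbb E[s_0(Z)(t-R)_+].$$
Using $\kappa s_0\le s_1\le\Gamma\kappa s_0$,
$$\mathbb E[s_1(Z)\,\psi(R-t')]\le\kappa C\Big(\Gamma\,\frac{1-t'}{1-t}-\frac{t'}t\Big)=0.\tag{A.4}$$
So $t_1\le t'$. The strength condition is symmetric in the two groups, which gives $|\operatorname{logit}t_1-\operatorname{logit}t_0|\le\log\Gamma$.

*Lower bound.* Fix $\alpha>0$. Let $Z$ have density $p(z)\propto\cosh(z/2)^{-\alpha}$ on $\mathbb R$, and let $\operatorname{logit}R=Z$. For real $b$, define a model $M_b$ as follows. Group 0 is unbiased, with $X(0)=(0,Z)$. In group 1,
$$X(1)=(1,Z+b),\qquad B_1=\operatorname{diag}(1,\exp b),\qquad s_1(z)\propto\Big(\frac{\cosh(z/2)}{\cosh((z+b)/2)}\Big)^{1+\alpha}.$$
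The ratio of hyperbolic cosines lies between $\exp(-|b|/2)$ and $\exp(|b|/2)$. So $M_b$ has strength at most $\exp((1+\alpha)|b|)$.

Here $c_1(R)\propto\cosh((Z+b)/2)/\cosh(Z/2)$. By (A.2), the selected density of $Z$ in group 1 is $p(z+b)$. Thus in both groups the observed coordinate $\ell$ has density $p$, and $\operatorname{logit}\eta=\ell$.

Take $b=\log\Gamma/(1+\alpha)$. Scale the functions $s_a$ so that both groups have the same small selection rate in $M_b$ and $M_{-b}$. These two models then have the same training distribution, and both have strength at most $\Gamma$.

Let $f$ be responsive in both models, and write $f_a(\ell)=f(a,\ell)$. Then $f_1$ is almost everywhere 0 far to the left and 1 far to the right. Hence
$$2b=\int\{f_1(z+b)-f_1(z-b)\}\,dz\le\int|f_1(z+b)-f_0(z)|\,dz+\int|f_1(z-b)-f_0(z)|\,dz.\tag{A.5}$$
The last two integrals are the Lebesgue measures of the sets of true log-odds on which the decision flips in $M_b$ and $M_{-b}$. Since $p>0$, each is at most the corresponding flip width.

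The two widths therefore sum to at least $2b$. This also holds if $f$ is not responsive, since a width is then infinite. A learner's output has the same law in both models, so its expected width is at least $b$ in one of them. Let $\alpha\to0$. ∎

### Proof of Corollary 3.1

Theorem 1 handles measurement error with selection on label.

For measurement error with selection on predictors, $c_a$ is constant, so $m_a$ is affine and increasing. By (A.2), $P_a$ and $Q_a$ have the same null sets. Rescale $\eta$ affinely within each group so that its range is $[0,1]$, as in [12, 13]. The result is the same increasing affine function of $R$ in both groups. Thresholding it at $1/2$ is fair and responsive.

For the two kinds of selection, fix $b>0$ and take $M_b$ with $s_1$ replaced by a constant. This model has only selection on label. The observed coordinate in group 1 has $\operatorname{logit}\eta=\ell$ and density
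$$p_1(\ell)\propto p(\ell-b)\,\frac{\cosh(\ell/2)}{\cosh((\ell-b)/2)}.$$
The ratio $p_1/p$ is bounded. After scaling selection rates, the same training distribution arises from $X(1)=(1,Z)$, $B_1=I$ and $s_1\propto p_1/p$. This second model has only selection on predictors.

The argument of (A.5), with shifts $b$ and $0$, shows that the two flip widths sum to at least $b$. Since $b$ is arbitrary, the worst case is infinite. ∎

### Proof of Corollary 3.2

Lemma 1 still applies, and (A.4) holds with $R_0$ in place of $R$. Let $m,c$ be the functions associated with $\operatorname{diag}(1,\exp\delta)$. Then $m$ adds $\delta$ to the log-odds, $c$ is nondecreasing, and $R_1\le m(R_0)$. By (A.1),
$$\psi(R_1-m(t'))\le\frac{\exp(\delta)\,\psi(R_0-t')}{c(R_0)\,c(t')}\le\frac{\exp(\delta)}{c(t')^2}\,\psi(R_0-t').$$
The last step follows by considering the two signs of $R_0-t'$. Multiply by $s_1(Z)$ and take expectations. By (A.4), $F_1(m(t'))\le0$, so $t_1\le m(t')$. Exchanging the groups gives the other inequality. ∎

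### Proof of Theorem 4

In a label-only model, $dP_a/dQ_a$ is a positive function of $R$, and $e$ is an injective function of $R$. The conditional law of $X$ given $e$ is therefore the same under $P_a$ and $Q_a$. Also, the laws of $e$ under $P_0$ and $P_1$ have the same null sets. So expectile parity holds exactly when $f(X(0))$ and $f(X(1))$ have the same conditional law given $R$.

*Part 1.* Counterfactual fairness implies this equality of laws.

Conversely, suppose the equality holds in a model generating $P$. Build a new model as follows. Draw $(R,D)$ from the common law of $(R,f(X(a)))$. Draw each $X(a)$ from $Q_a$ conditioned on $(r(X),f(X))=(R,D)$. Given all these variables, draw $\tilde Y\sim\text{Bernoulli}(R)$. Put $Z=(R,D)$, and keep the law of $A$, the matrices $B_a$ and the constants $s_a$.

The new model is purely spurious and has the same $Q_a$ and $r$, hence the same $P$. In it, $f(X(0))=D=f(X(1))$.

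*Part 2.* Functions of $e$ are fair in every compatible model, by Theorem 1 and the equivalence of $P_a$ and $Q_a$.

Conversely, repeat the construction with $Z=R$, drawing $X(0)$ and $X(1)$ independently given $R$. If $f$ is fair in this model, then $f(X(0))$ and $f(X(1))$ are conditionally independent and almost surely equal. Their common conditional law must be a point mass. So both equal one function of $R$, and hence of $e$. ∎

### Proof of Theorem 5

As in (A.2), group $a$ has $\eta=B_aR/c_a(R)$ and $dP_a/dQ_a=c_a(R)/N_a$, where now $c_a(R)=\mathbf 1^\top B_aR$. Let $R^1,\dots,R^K$ be independent copies of $R$, and put
$$g(u)=\mathbb E|\det(u,R^2,\dots,R^K)|.$$
The determinant is linear in each column. So the factors $c_a$ cancel in columns $2,\dots,K$, and
$$\rho(X(a))=\frac{|\det B_a|}{N_a^{K-1}}\cdot\frac{g(R)}{c_a(R)}.\tag{A.6}$$
Thus $dP_a^*=w(R)\,dQ_a$ with $w=g/\mathbb E g(R)$. The denominator is positive because $R$ is not confined to a proper subspace.

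Let $u$ be a probability vector. If $R^1,\dots,R^K$ are linearly independent, then $u=\sum_i\lambda_iR^i$ with $\sum_i\lambda_i=1$, so $\sum_i|\lambda_i|\ge1$. Cramer's rule gives
$$|\det(R^1,\dots,R^K)|\le\sum_{i=1}^K|\det(R^1,\dots,R^{i-1},u,R^{i+1},\dots,R^K)|.$$
This is trivial if the vectors are dependent. Taking expectations yields $\mathbb E g(R)\le Kg(u)$, that is, $w\ge1/K$. The formula for $\Delta$ and parts 1 and 2 follow.

For part 3, let $X=(A,\tilde Y)$. For any strictly positive target law of $\tilde Y$, suitable diagonal matrices $B_a$ make the training labels uniform. A reweighting of this one training distribution gives some label probability at most $1/K$. The target probability of that label can be arbitrarily close to 1. ∎

### Proof of Theorem 6

*Part 1.* Let $V=R/g(R)$. It determines $R$, because the coordinates of $R$ sum to one. By (A.6), $\eta/\rho=L_aV$ in group $a$, where $L_a$ is a positive multiple of $B_a$. By Theorem 5, $V$ has the same law under $P_0^*$ and $P_1^*$.

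Choose an invertible matrix $M$ that carries the law of $\eta/\rho$ under $P_1^*$ to its law under $P_0^*$. This choice uses only $P$, and $L_0L_1^{-1}$ is one such matrix. For any choice, $ML_1L_0^{-1}$ preserves the latter law, so it is the identity.

Output $\eta/\rho$ in group 0 and $M\eta/\rho$ in group 1. Both equal $L_0V$.

*Part 2.* Let $R$ be uniform on a small sphere $\Sigma$ of dimension $K-2$ in the simplex, centered at $\mathbf 1/K$. The rotations fixing $\mathbf 1$ form a connected group that acts transitively on $\Sigma$.

Put $B_0=(1-\epsilon)I+(\epsilon/K)\mathbf 1\mathbf 1^\top$ for small $\epsilon>0$. For every such rotation $O$ near the identity, $B_1=B_0O$ is positive and column-stochastic. Take $Z=R$, $X(0)=(0,R)$ and $X(1)=(1,OR)$, with no selection. Whatever $O$ is, the observed coordinate $u$ is uniform on $\Sigma$ and $\eta=B_0u$ in both groups.

If $f$ is fair in all these models, then $f(0,u)=f(1,Ou)$ almost everywhere for each $O$ near the identity. Taking $O=I$ shows that $f(0,\cdot)=f(1,\cdot)$ almost everywhere. The rotations that preserve this function almost everywhere form a subgroup containing a neighborhood of the identity. By connectedness, it is the whole group.

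Averaging over Haar measure shows that each sublevel set of the function has probability 0 or 1. So $f$ is almost surely constant. ∎

### Proof of Theorem 7

Fix $x$ in group $a$. Let $J_+$ and $J_-$ be the means under $P_a$ of the positive and negative parts of $\eta(x)-\eta(X')$. Let $\bar J_\pm$ be the corresponding sample means, and $\hat J_\pm$ the sample means computed with $\hat\eta$.

We have $(1-\hat e)\hat J_+-\hat e\hat J_-=0$ and $(1-\hat e)J_+-\hat eJ_-=(e-\hat e)\rho$. Subtracting, and using $0\le\hat e\le1$,
$$\rho(x)\,|\hat e(x)-e(x)|\le|\hat J_+-J_+|+|\hat J_--J_-|.$$
The identity $|d_+-d'_+|+|(-d)_+-(-d')_+|=|d-d'|$ gives
$$|\hat J_+-\bar J_+|+|\hat J_--\bar J_-|\le|\hat\eta(x)-\eta(x)|+\frac1n\sum_{i=1}^n|\hat\eta(X_i)-\eta(X_i)|.$$
Each $\bar J_\pm$ averages $n$ independent variables in $[0,1]$, so its expected distance from $J_\pm$ is at most $1/(2\sqrt n)$.

Average over the sample and over $x\sim P_a$. The mean of $\rho\,|\hat e-e|$ is then at most $2\varepsilon_a+1/\sqrt n$. Finally, $dP_a^*=\rho\,dP_a/G_a$, Theorem 5 gives $Q_a\le2P_a^*$, and Theorem 1 gives $e(X(a))=H(R)$. The bound follows. ∎
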